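\documentclass[review,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\hth}{\widehat{\theta}}
\newcommand{\tth}{\widetilde{\theta}}
\newcommand{\tSig}{\widetilde{\Sigma}}
\newcommand{\uF}{\underline{\mathbf{F}}}
\newcommand{\FP}{\underline{\mathbf{F}}^{P}_{n,\epsilon,\mathbf{t}}}
\newcommand{\tod}{\xrightarrow{\mathcal{D}}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Power and Level Robustness of Composite Density Power Divergence Tests under Non-Homogeneous Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ghosh and Basu (arXiv:1810.00552) study the limit law of a density power divergence test of a composite hypothesis under contaminated contiguous alternatives, and deduce its power and level influence functions. This note obtains the law from one exact identity, one central limit theorem and one expansion of the divergence. No earlier limit theorem for the estimators is used. The argument also corrects the statement: the direction of the alternative has to be projected, and the original formula fails whenever the projection changes it.
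\end{abstract}

\begin{keyword}
Power Influence Function \sep Level Influence Function \sep Density Power Divergence \sep Restricted Estimation \sep Non-Homogeneous Observation.
\end{keyword}

\end{frontmatter}

\section{Introduction and Background}\label{SEC:intro}

Fixed-design regression is the standard example of independent non-homogeneous (INH) data. Here $Y_1,\ldots,Y_n$ are independent and are modeled by different densities $f_i(\cdot;\theta)$ sharing one parameter $\theta\in\Theta\subseteq\mathbb{R}^p$. Robust inference about $\theta$ can be based on the density power divergence (DPD) of \cite{BHHJ},
\[
d_\tau(f_1,f_2)=\int\Big[f_2^{1+\tau}-\Big(1+\frac1\tau\Big)f_2^\tau f_1+\frac1\tau f_1^{1+\tau}\Big],\qquad \tau>0,
\]
with $d_0(f_1,f_2)=\int f_1\log(f_1/f_2)$. It is non-negative and vanishes when $f_1=f_2$. \cite{GB13} introduced the minimum DPD estimator (MDPDE) for INH data, and \cite{GB18a} built tests from it.

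The main result of \cite{GB18b}, their Theorem 3.1, gives the limit law and the power of the composite test under contaminated contiguous alternatives. Their proof centers the unrestricted and the restricted estimator at two auxiliary sequences, and expands the divergence and its derivatives in each argument in turn. It then appeals to separate limit theorems for the two estimators and to a series from \cite{KJB}.

We show that these steps can be avoided. The difference of the two estimators is exactly a matrix times the estimating function at the null point, and that matrix converges to a constant. So the only limit law needed is that of a sum of independent vectors. Its mean can be read off from the unbiasedness of the estimating function. The same identity gives the influence functions of the estimators, and the series for the power follows from one formula for a normal density.

Two differences from \cite{GB18b} should be stated at the outset; we refer throughout to the arXiv version. First, the theorem is false as printed there. Its mean vector $\Delta+\epsilon D$ must be replaced by $\Pi\Delta+\epsilon D$, where $\Pi$ is a projection. We prove all three parts, for every $\Delta$ and $\epsilon$, with this mean. In non-degenerate models this includes every case in which the printed theorem is true (Remark \ref{REM:mean}). Second, we state the uniformity requirements that the original proof uses tacitly. Examples show that they cannot simply be omitted.

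The closest earlier result is that of \citet[Theorems 3 and 9 of the arXiv version]{BMMP}, who treat identically distributed data without contamination, after first deriving the law of the restricted estimator. The matrix $R$ below appears in their work. Our tools are classical. The elimination of the Lagrange multiplier goes back to \cite{AS}, and mean value forms of it are common in econometrics \citep{NM}. That shrinking contamination shifts a limit law by an influence function is a basic idea of robust testing \citep{HRRS,HR}. The chi-square series is due to \cite{R62}, and \cite{R63} gave a short probabilistic derivation of it.

Section \ref{SEC:test} contains the test, the assumptions and the identity. The main theorem is proved in Section \ref{SEC:main} and applied to linear regression in Section \ref{SEC:lrm}. Section \ref{SEC:disc} concludes. \ref{APP:A} discusses the assumptions and is not needed for the proof.

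\section{The DPD based Test and an Identity for its Two Estimators}\label{SEC:test}

We test $H_0:\theta\in\Theta_0=\{\theta\in\Theta:\upsilon(\theta)=0_r\}$, where the $p\times r$ matrix $\Upsilon(\theta)=\partial\upsilon(\theta)^T/\partial\theta$ is continuous and has rank $r$. Fix $\tau,\gamma\ge0$. The MDPDE $\hth_n$ and the restricted MDPDE $\tth_n$ arise from minimizing
\[
H_n(\theta)=\avg\Big[\int f_i(y;\theta)^{1+\tau}dy-\Big(1+\frac1\tau\Big)f_i(Y_i;\theta)^\tau\Big]
\]
over $\Theta$ and over $\Theta_0$. At $\tau=0$ the summand is $-\log f_i(Y_i;\theta)$. With $u_i=\nabla\log f_i$, put
\begin{align*}
\psi_i(y;\theta)&=f_i(y;\theta)^\tau u_i(y;\theta)-\int f_i(z;\theta)^{1+\tau}u_i(z;\theta)\,dz,\\
g_n(\theta)&=\avg\psi_i(Y_i;\theta)=-\frac{\nabla H_n(\theta)}{1+\tau}.
\end{align*}
Let $E_\theta$ denote expectation under the model $\uF_\theta=(F_1(\cdot;\theta),\ldots,F_n(\cdot;\theta))$. By the definition of $\psi_i$,
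\begin{equation}\label{EQ:unbiased}
E_\theta\,g_n(\theta)=0 .
\end{equation}
With $g=g_n$, the two estimators solve
\begin{equation}\label{EQ:est}
g(\hth)=0,\qquad g(\tth)=\Upsilon(\tth)\lambda\ \text{ for some }\lambda\in\mathbb{R}^r,\qquad \upsilon(\tth)=0 .
\end{equation}
As in \cite{GB18a}, the asymptotic theory concerns consistent solutions of these equations. The test statistic is
\[
S_n=2\sum_{i=1}^n d_\gamma\big(f_i(\cdot;\hth_n),f_i(\cdot;\tth_n)\big).
\]

Fix $\theta_0\in\Theta_0$ and a closed ball $B$ about $\theta_0$ in the interior of $\Theta$. For $\Delta\in\mathbb{R}^p$, $\epsilon\ge0$ and contamination points $\mathbf{t}=(t_1,\ldots,t_n)$, the observations are drawn independently from
\[
\FP=\Big(1-\frac{\epsilon}{\sqrt n}\Big)\uF_{\theta_n}+\frac{\epsilon}{\sqrt n}\wedge_{\mathbf{t}},\qquad \theta_n=\theta_0+\frac{\Delta}{\sqrt n},
\]
where the $i$-th component of $\wedge_{\mathbf t}$ is the point mass at $t_i$. Unmarked probabilities and moments of the data refer to this law.

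Let $U_\tau$ and $\widetilde U_\tau$ be the functionals of the two estimators. Their influence functions (IFs) are their derivatives at $\eta=0$ along $(1-\eta)\uF_{\theta_0}+\eta\wedge_{\mathbf t}$. Write
\[
D_n=\mathcal{IF}(\mathbf t,U_\tau,\uF_{\theta_0})-\mathcal{IF}(\mathbf t,\widetilde U_\tau,\uF_{\theta_0}),\qquad b_n=\avg\psi_i(t_i;\theta_0).
\]

All norms are Euclidean. Conditions (B2)--(B4) below are assumed for each $(\Delta,\epsilon)$, with limits $J$ and $V$ that do not depend on $(\Delta,\epsilon)$.

\begin{enumerate}
\item[(B1)] The support of $f_i(\cdot;\theta)$ is free of $\theta$ and contains $t_i$. On $B$, $f_i(y;\cdot)$ has three continuous derivatives, and $\int f_i^{1+\tau}$ may be differentiated three times under the integral sign.

\item[(B2)] $\|\nabla^2\psi_i(y;\theta)\|\le M_i(y)$ for $\theta\in B$, where $\avg EM_i(Y_i)=O(1)$.

\item[(B3)] $-E\nabla g_n(\theta_0)\to J$, a positive definite matrix. The centered matrices $X_{ni}=\nabla\psi_i(Y_i;\theta_0)-E\nabla\psi_i(Y_i;\theta_0)$ satisfy
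\[
\lim_{N\to\infty}\limsup_{n\to\infty}\avg E\big[\|X_{ni}\|\,1\{\|X_{ni}\|>N\}\big]=0 .
\]

\item[(B4)] $n\,\mathrm{Cov}\,g_n(\theta_0)\to V$, and for every $c>0$,
\[
\avg E\big[\|\psi_i(Y_i;\theta_0)\|^2\,1\{\|\psi_i(Y_i;\theta_0)\|>c\sqrt n\}\big]\to0 .
\]

\item[(B5)] The Hessian $A_n(\theta,\theta')=\avg\nabla_\theta^2\,d_\gamma(f_i(\cdot;\theta),f_i(\cdot;\theta'))$ exists. For every $c>0$, it tends to a matrix $A$ uniformly over $\theta,\theta'$ within distance $c/\sqrt n$ of $\theta_0$.

\item[(B6)] The sequence $b_n$ is bounded and $D_n\to D$.
\end{enumerate}

The Online Supplement that lists Assumptions (A1)--(A10) of \cite{GB18b} was not available to us. We have therefore based the list on the results that their proof invokes. Conditions (B1)--(B4) are the smoothness, domination, uniform integrability and Lindeberg conditions of \cite{GB13}, together with (C1) of \cite{GB18a}. They are taken under $\FP$, the law under which the original proof applies its limit theorems. \ref{APP:A} gives a version in which they are required only at the null. Condition (B5) is (C2) of \cite{GB18a} in the locally uniform form used in the original proof. Condition (B6) gives a meaning to the IFs in a limit statement, since they depend on $n$.

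For a positive definite matrix $G$, and with $\Upsilon=\Upsilon(\theta_0)$, let
\[
R(G)=G^{-1}\Upsilon(\Upsilon^TG^{-1}\Upsilon)^{-1}\Upsilon^TG^{-1}.
\]
Put $R=R(J)$, $\Pi=RJ$ and $\tSig=RVR$. Then $R$ has rank $r$, and $\Pi$ is the projection onto the range of $R$ along the tangent space $\ker\Upsilon^T$ of $\Theta_0$. Our $A$, $\tSig$ and $D$ are the $A_\gamma(\theta_0)$, $\tSig_\tau(\theta_0)$ and $D_\tau(\mathbf t,\theta_0)$ of \cite{GB18b}.

\begin{lemma}\label{LEM:id}
Let $g:B\to\mathbb{R}^p$ be continuously differentiable and let $\hth,\tth\in B$ solve \eqref{EQ:est}. Let $J_1$ and $J_2$ be the averages of $-\nabla g$ over the segments $[\theta_0,\hth]$ and $[\tth,\hth]$. Let $\Upsilon_1$ be the average of $\Upsilon(\cdot)$ over $[\theta_0,\tth]$, and let $\Upsilon_2=\Upsilon(\tth)$. Whenever the inverses exist,
\begin{equation}\label{EQ:id}
\begin{split}
\hth-\theta_0&=J_1^{-1}g(\theta_0),\\
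\hth-\tth&=J_2^{-1}\Upsilon_2\big(\Upsilon_1^TJ_2^{-1}\Upsilon_2\big)^{-1}\Upsilon_1^TJ_1^{-1}\,g(\theta_0).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Integrating along the three segments gives
\[
J_1(\hth-\theta_0)=g(\theta_0),\qquad J_2(\hth-\tth)=\Upsilon_2\lambda,\qquad \Upsilon_1^T(\tth-\theta_0)=0 .
\]
Hence $\Upsilon_1^TJ_2^{-1}\Upsilon_2\lambda=\Upsilon_1^T(\hth-\tth)=\Upsilon_1^T(\hth-\theta_0)=\Upsilon_1^TJ_1^{-1}g(\theta_0)$. Solve for $\lambda$ and substitute.
\end{proof}

The lemma identifies $D$ at once. By (B3) at the null, $\Psi_n=-E_{\theta_0}\nabla g_n(\theta_0)$ tends to $J$. Fix $n$ so large that $\Psi_n$ is positive definite. At $(1-\eta)\uF_{\theta_0}+\eta\wedge_{\mathbf t}$, the two functionals solve \eqref{EQ:est} with
\[
g(\theta)=(1-\eta)E_{\theta_0}g_n(\theta)+\frac{\eta}{n}\sum_{i=1}^n\psi_i(t_i;\theta).
\]
Here (B2) permits differentiation under the expectation, and $g(\theta_0)=\eta b_n$ by \eqref{EQ:unbiased}. As $\eta\downarrow0$ both functionals tend to $\theta_0$, as the definition of their IFs presupposes. So $J_1,J_2\to\Psi_n$ and $\Upsilon_1,\Upsilon_2\to\Upsilon$. Dividing \eqref{EQ:id} by $\eta$ shows that the IF of $U_\tau$ is $\Psi_n^{-1}b_n$ and that $D_n=R(\Psi_n)b_n$. By (B6),
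\begin{equation}\label{EQ:D}
Rb_n\to D .
\end{equation}

\section{Power and Level Influence Functions}\label{SEC:main}

Let $s_\alpha$ be the $(1-\alpha)$-quantile of the null limit law of $S_n$, and let $Z_1,Z_2,\ldots$ be independent standard normal variables. The rank of $\tSig$ is at most $r$, so $\tSig^{-1/2}$ will denote the Moore--Penrose inverse of $\tSig^{1/2}$.

\begin{theorem}\label{THM:main}
Assume (B1)--(B6), and let $\Delta\in\mathbb{R}^p$ and $\epsilon\ge0$. Under $\FP$, there are consistent sequences $\hth_n,\tth_n$ that solve \eqref{EQ:est} for $g=g_n$ with probability tending to one. For any such sequences the following hold.
\begin{enumerate}
\item[(i)] $S_n\tod W^TAW$, where $W\sim N_p(\Delta^*,\tSig)$ and $\Delta^*=\Pi\Delta+\epsilon D$.

\item[(ii)] Suppose that $A\tSig$ has $r$ non-zero eigenvalues $\zeta_1,\ldots,\zeta_r$, as it does when $A$ and $V$ are non-singular. Let the rows of the $r\times p$ matrix $\widetilde P$ be corresponding orthonormal eigenvectors of $\tSig^{1/2}A\tSig^{1/2}$. Put $\Gamma=\widetilde P\tSig^{-1/2}$ and $\delta=\Gamma\Delta^*$. Then $W^TAW$ has the law of $\sum_{j=1}^r\zeta_j(Z_j+\delta_j)^2$, a combination of independent chi-squares with one degree of freedom and non-centralities $\delta_j^2$.

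\item[(iii)] In the setting of (ii), put $\zeta_{(1)}=\min_j\zeta_j$ and $a_j=\zeta_{(1)}/\zeta_j$. Then
\[
\lim_{n\to\infty}P(S_n>s_\alpha)=\pi(\Delta^*),\qquad
\pi(d)=\sum_{v=0}^\infty C_v(d)\,P\big(\chi^2_{r+2v}>s_\alpha/\zeta_{(1)}\big),
\]
where, for $d\in\mathbb{R}^p$ and $\delta=\Gamma d$,
\begin{align*}
C_v(d)&=\frac1{v!}\Big(\prod_{j=1}^ra_j\Big)^{1/2}e^{-\frac12\sum_j\delta_j^2}\,E(Q^v),\\
Q&=\frac12\sum_{j=1}^r\big(\sqrt{1-a_j}\,Z_j+\sqrt{a_j}\,\delta_j\big)^2 .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The estimating function.} Put $T_n=\sqrt n\,g_n(\theta_0)$. By \eqref{EQ:unbiased}, and by (B2) and (B3) at $\epsilon=0$,
\[
E_{\theta_n}T_n=\sqrt n\,E_{\theta_n}[g_n(\theta_0)-g_n(\theta_n)]
=-E_{\theta_n}[\nabla g_n(\theta_0)]\,\Delta+O(n^{-1/2})\to J\Delta .
\]
Since $ET_n=(1-\epsilon/\sqrt n)E_{\theta_n}T_n+\epsilon b_n$, condition (B4) and the Lindeberg--Feller theorem give
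\begin{equation}\label{EQ:clt}
T_n-\epsilon b_n\tod N_p(J\Delta,V).
\end{equation}
In particular $T_n=O_P(1)$. Next, truncation at level $N$ gives
\[
E\Big\|\avg X_{ni}\Big\|\le\frac{N}{\sqrt n}+\frac2n\sum_{i=1}^nE\big[\|X_{ni}\|\,1\{\|X_{ni}\|>N\}\big],
\]
so $\nabla g_n(\theta_0)\to-J$ in probability by (B3). Also $\avg M_i(Y_i)=O_P(1)$ by (B2). Hence, uniformly in $\theta\in B$,
\begin{equation}\label{EQ:lln}
\|\nabla g_n(\theta)+J\|\le o_P(1)+O_P(1)\,\|\theta-\theta_0\| .
\end{equation}

\emph{Existence.} By \eqref{EQ:lln}, there is a $c>0$ such that, with probability tending to one, $\nabla^2H_n\succeq2cI_p$ on the ball $\|\theta-\theta_0\|\le n^{-1/4}$. On its boundary we then have
\[
H_n(\theta)-H_n(\theta_0)\ge cn^{-1/2}-(1+\tau)\|T_n\|\,n^{-3/4},
\]
which is positive with probability tending to one. In that event, minimizers of $H_n$ over the ball and over its intersection with $\Theta_0$ lie off the boundary, and so solve \eqref{EQ:est}.

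\emph{Part (i).} Apply Lemma \ref{LEM:id} to $g_n$. By consistency and \eqref{EQ:lln}, $J_1,J_2\to J$ and $\Upsilon_1,\Upsilon_2\to\Upsilon$ in probability. So both estimators are $\theta_0+O_P(n^{-1/2})$, and by \eqref{EQ:D} and \eqref{EQ:clt},
\[
W_n:=\sqrt n(\hth_n-\tth_n)=\{R+o_P(1)\}\,T_n\tod N_p(RJ\Delta+\epsilon D,\,RVR).
\]
This is the law of $W$. The function $\theta\mapsto\sum_i d_\gamma(f_i(\cdot;\theta),f_i(\cdot;\tth_n))$ is non-negative and vanishes at $\tth_n$, so its gradient vanishes there too. By Taylor's theorem and (B5), for some $\bar\theta_n\in[\tth_n,\hth_n]$,
\[
S_n=W_n^TA_n(\bar\theta_n,\tth_n)W_n=W_n^TAW_n+o_P(1)\tod W^TAW .
\]

\emph{Part (ii).} The matrix $A$ is a limit of Hessians at minima, so it is positive semi-definite and all $\zeta_j>0$. The range of $\tSig$ lies in that of $R$ and has dimension at least $r$, so the two ranges coincide. By \eqref{EQ:D} they contain $\Delta^*$. We may therefore take $W=\tSig^{1/2}(Z'+\tSig^{-1/2}\Delta^*)$ with $Z'\sim N_p(0,I_p)$. The claim follows, because $\tSig^{1/2}A\tSig^{1/2}=\widetilde P^T\mathrm{diag}(\zeta_1,\ldots,\zeta_r)\widetilde P$ and $\widetilde PZ'\sim N_r(0,I_r)$.

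\emph{Part (iii).} Take any $d\in\mathbb{R}^p$ and let $\delta=\Gamma d$. Put $X_j=(Z_j+\delta_j)/\sqrt{a_j}$ and $\xi_j=\sqrt{1-a_j}\,Z_j+\sqrt{a_j}\,\delta_j$. Then $\sum_j\zeta_j(Z_j+\delta_j)^2=\zeta_{(1)}\|X\|^2$ and $Q=\|\xi\|^2/2$. If $\phi$ is the $N_r(0,I_r)$ density, the density of $X$ is
\begin{align*}
C_0(d)\,\phi(x)\exp\sum_{j=1}^r\Big\{\frac{1-a_j}{2}x_j^2+\sqrt{a_j}\,\delta_jx_j\Big\}
&=C_0(d)\,\phi(x)\,Ee^{x^T\xi}\\
&=C_0(d)\,E\big[e^Q\phi(x-\xi)\big].
\end{align*}
The Poisson mixture form of the non-central chi-square law says that, for fixed $\xi$,
\[
e^Q\int_{\|x\|^2>y}\phi(x-\xi)\,dx=\sum_{v=0}^\infty\frac{Q^v}{v!}P(\chi^2_{r+2v}>y).
\]
Set $y=s_\alpha/\zeta_{(1)}$ and take expectations. All terms are non-negative, so
\begin{equation}\label{EQ:pi}
P\Big(\sum_{j=1}^r\zeta_j(Z_j+\delta_j)^2>s_\alpha\Big)=\pi(d).
\end{equation}
The law in (ii) is continuous, so (iii) follows on taking $d=\Delta^*$.
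\end{proof}

If $V$ is non-singular but $A\tSig$ has only $k$ non-zero eigenvalues, $1\le k<r$, then $\tSig$ and $R$ still have the same range. The same proof then gives (ii) and (iii) with $k$ in place of $r$.

\begin{remark}\label{REM:mean}
Theorem 3.1 of \cite{GB18b} has $\Delta$ in place of $\Pi\Delta$. Its proof omits the drift $(I_p-\Pi)\Delta/\sqrt n$ of the restricted functional. The two statements agree when $\Pi\Delta=\Delta$.

Suppose that $\Pi\Delta\ne\Delta$ and that $A$ and $V$ are non-singular. A vector with law $N_p(\Delta+\epsilon D,\tSig)$ lies in the affine space $\Delta+\mathrm{range}(R)$, which misses the origin. Its quadratic form is thus bounded away from zero, whereas the law in (ii) has zero in its support. So the printed statement fails in every such case.

For a direct check, let $Y_i$ be bivariate normal with mean $\theta$, unit variances and known correlation $\rho\ne0$. Test $\theta_1=0$ with $\tau=\gamma=\epsilon=0$ and $\Delta=(0,1)^T$. Every $\theta_n$ satisfies the null hypothesis, and $S_n=n^{-1}(\sum_iY_{i1})^2$ is exactly $\chi^2_1$. The printed part (i) gives $\chi_1^2+(1-\rho^2)^{-1}$, and the printed part (ii) gives the non-centrality $\rho^2/(1+\rho^2)^2$.
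\end{remark}

\begin{corollary}
In the setting of Theorem \ref{THM:main}(ii), the asymptotic power without contamination is $\pi(\Pi\Delta)$, and the asymptotic level under contamination is $\pi(\epsilon D)$.
\end{corollary}

The power influence function (PIF) is the derivative of the asymptotic power at $\epsilon=0$, and the level influence function (LIF) is its value at $\Delta=0$. Thus we let $n\to\infty$ before differentiating. This is the quantity computed in the proof of Theorem 3.3 of \cite{GB18b}. Their definition has the opposite order, and we make no claim about the interchange.

\begin{theorem}\label{THM:pif}
In the setting of Theorem \ref{THM:main}(ii), $PIF=D^TK(\Pi\Delta)$ and $LIF=D^TK(0)$. Here, with $Z=(Z_1,\ldots,Z_r)^T$ and $\delta=\Gamma d$,
\begin{align*}
K(d)&=\Gamma^TE\Big[Z\,1\Big\{\sum_{j}\zeta_j(Z_j+\delta_j)^2>s_\alpha\Big\}\Big]\\
&=\sum_{v=0}^\infty\nabla C_v(d)\,P\big(\chi^2_{r+2v}>s_\alpha/\zeta_{(1)}\big).
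\end{align*}
Moreover, $LIF=0$ and $|PIF|\le\frac12\|\Gamma D\|$.
\end{theorem}

\begin{proof}
By \eqref{EQ:pi}, $\pi(d)$ is the integral of $\phi(x-\Gamma d)$ over the fixed set $\{\sum_j\zeta_jx_j^2>s_\alpha\}$. Differentiating the normal density shows that $\nabla\pi(d)$ is the first expression for $K(d)$. The chain rule applied to $\pi(\Pi\Delta+\epsilon D)$ gives the PIF and the LIF. The symmetry $Z\mapsto-Z$ gives $K(0)=0$. Also $|D^TK(d)|\le E[(Z^T\Gamma D)^+]\le\frac12\|\Gamma D\|$.

For the second expression, note that $C_v$ is an entire function of $\delta\in\mathbb{C}^r$. If $\max_j|\delta_j|\le c$, then $|C_v|\le e^{rc^2/2}E(Q_c^v)/v!$, where $Q_c=\frac12\sum_j(\sqrt{1-a_j}\,|Z_j|+c)^2$. Since all $a_j>0$, we have $Ee^{Q_c}<\infty$. So the series for $\pi$ converges locally uniformly on $\mathbb{C}^r$ and may be differentiated term by term.
\end{proof}

\section{Application: Linear Hypotheses in Normal Linear Regression}\label{SEC:lrm}

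Let the model be $Y_i\sim N(x_i^T\beta,\sigma^2)$ with $\theta=(\beta,\sigma)$. Suppose that the $x_i$ are bounded and that $\avg x_ix_i^T\to\Sigma_x$, a positive definite matrix. We test $L^T\beta=l_0$, where $L$ has full column rank $r$, and take $\tau>0$.

The functions $\psi_i$, $\nabla\psi_i$ and $\nabla^2\psi_i$ are bounded uniformly in $i$, $y$ and $\theta\in B$. The law of $Y_i$ approaches its null law in total variation, uniformly in $i\le n$. Hence (B1)--(B4) hold for all contamination points. Condition (B5) holds because the $i$-th divergence is a fixed smooth function of $(x_i^T(\beta-\beta'),\sigma,\sigma')$.

By symmetry, $J$, $V$ and $A$ are block diagonal. Their $\beta$-blocks are $\kappa_\tau\Sigma_x$, $\kappa_{2\tau}\Sigma_x$ and $(1+\gamma)\kappa_\gamma\Sigma_x$, where $\kappa_\tau=(2\pi)^{-\tau/2}\sigma_0^{-\tau-2}(1+\tau)^{-3/2}$. With $e_i=t_i-x_i^T\beta_0$, condition (B6) holds whenever the limit
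\[
h=(1+\tau)^{3/2}\,\Sigma_x^{-1}\lim_{n\to\infty}\avg x_ie_i\exp\Big(-\frac{\tau e_i^2}{2\sigma_0^2}\Big)
\]
exists. Let $\Delta_1$ be the $\beta$-part of $\Delta$. Put $w_\tau=\kappa_{2\tau}/\kappa_\tau^2$ and $\Lambda=w_\tau^{-1}L(L^T\Sigma_x^{-1}L)^{-1}L^T$. Theorem \ref{THM:main} gives
\[
\frac{S_n}{(1+\gamma)\kappa_\gamma w_\tau}\tod\chi^2_r(\nu_\epsilon),\qquad \nu_\epsilon=(\Delta_1+\epsilon h)^T\Lambda(\Delta_1+\epsilon h),
\]
where $\nu_\epsilon$ is the non-centrality. Let $c_\alpha$ be the $(1-\alpha)$-quantile of $\chi_r^2$. Differentiating the Poisson mixture gives
\[
PIF=h^T\Lambda\Delta_1\,\big\{P(\chi^2_{r+2}(\nu_0)>c_\alpha)-P(\chi^2_r(\nu_0)>c_\alpha)\big\},
\]
which is bounded over all contamination points.

When the first $r$ coefficients are tested, $(L^T\Sigma_x^{-1}L)^{-1}$ is the Schur complement $\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$ in $\Sigma_x$. The projection thus replaces the leading block $\Sigma_{11}$ by this smaller matrix, which reflects the cost of estimating the remaining coefficients.

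\section{Discussions}\label{SEC:disc}

The qualitative conclusion of \cite{GB18b} survives the correction. A bounded difference of IFs gives a bounded PIF, and the LIF is zero. The proof used only two structural facts about the DPD: the objective function has an unbiased gradient, and the divergence attains its minimum value zero on the diagonal. Under the corresponding regularity conditions, it therefore applies to any other M-estimator and divergence with these two properties.

\appendix
\section{On the Assumptions}\label{APP:A}

\emph{The contamination points must enter the moment conditions.} Test $\theta=0$ in the $N(\theta,1)$ model with $\tau=\gamma=0$, so that $S_n=n\bar Y^2$. Take $\Delta=0$ and $t_i=(-1)^ii^{1/4}$. The model is regular at the null and $D=0$. But $\mathrm{Var}(\sqrt n\,\bar Y)\to1+2\epsilon/3$ and Lindeberg's condition holds. So $S_n\tod(1+2\epsilon/3)\chi_1^2$, and not $\chi^2_1$.

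\emph{Convergence of $A_n(\theta_0,\theta_0)$ alone is not enough.} On $\{1,2\}\times\mathbb{R}$, for $|\theta|\le1$ and with $\phi$ the standard normal density, let
\[
f_i(1,y;\theta)=\tfrac12\phi(y-\theta),\qquad f_i(2,y;\theta)=\tfrac12i^2\phi(i^2y-\theta^2).
\]
Test $\theta=0$ with $\tau=0$, $\gamma=1$ and $\Delta=\epsilon=0$. Rescaling $y$ on the second line turns the likelihood into that of a regular identically distributed sample, so $\sqrt n\,\hth_n\tod N(0,2)$. With $k(x)=(1-e^{-x^2/4})/\sqrt\pi$,
\[
d_1\big(f_i(\cdot;\theta),f_i(\cdot;0)\big)=\tfrac14\{k(\theta)+i^2k(\theta^2)\}.
\]
Thus $A_n(0,0)=k''(0)/4$ for all $n$, yet $S_n\ge\frac12k(\hth_n^2)\sum_{i\le n}i^2\to\infty$ in probability. An independent normal coordinate with unknown mean can be added to either example to make the hypothesis composite.

\emph{Moment conditions at the null only.} These suffice if the alternatives are contiguous in the usual sense and the contamination points are not too extreme. We use Le Cam's first and third lemmas \citep[Examples 6.5 and 6.7]{vdV} in the following form. Let $\ell_n$ be the log-likelihood ratio of $\uF_{\theta_n}$ to $\uF_{\theta_0}$. Suppose that under the null $(T_n,\ell_n)$ has a joint normal limit, with marginals $N_p(0,V)$ and $N(-\omega^2/2,\omega^2)$ and cross-covariance $m$. Then $T_n\tod N_p(m,V)$ under $\uF_{\theta_n}$, and $o_P$ and $O_P$ statements carry over from $\uF_{\theta_0}$ to $\uF_{\theta_n}$.

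\begin{proposition}
Theorems \ref{THM:main} and \ref{THM:pif} remain true if (B2)--(B4) are assumed only at $(\Delta,\epsilon)=(0,0)$, provided that:
\begin{enumerate}
\item[(a)] under the null, $\ell_n=n^{-1/2}\sum_i\Delta^Tu_i(Y_i;\theta_0)-\omega^2/2+o_P(1)$, where the variables $\Delta^Tu_i(Y_i;\theta_0)$ are centered, satisfy Lindeberg's condition and have average variance tending to $\omega^2$;
\item[(b)] $\avg\{\|\psi_i(t_i;\theta_0)\|^2+\|\nabla\psi_i(t_i;\theta_0)\|+M_i(t_i)\}=o(\sqrt n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Only \eqref{EQ:clt} and \eqref{EQ:lln} need a new argument, and both hold at the null. All functions below are evaluated at $\theta_0$. Direct differentiation gives $-E_{\theta_0}\nabla\psi_i=\int f_i^{1+\tau}u_iu_i^T$. So the null covariance of $T_n$ with the sum in (a) is $\Psi_n\Delta\to J\Delta$. The Lindeberg--Feller theorem and Le Cam's lemmas now give \eqref{EQ:clt} and \eqref{EQ:lln} for $\epsilon=0$.

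For $\epsilon>0$, draw $(Y_i')$ from $\uF_{\theta_n}$ and replace $Y_i'$ by $t_i$ when $I_i=1$. Here the $I_i$ are Bernoulli$(\epsilon/\sqrt n)$ variables, independent of each other and of the sample. The terms removed are controlled by
\[
n^{-1/2}\sum_iI_i\psi_i(Y_i')\qquad\text{and}\qquad n^{-1}\sum_iI_i\{\|\nabla\psi_i(Y_i')\|+M_i(Y_i')\}.
\]
Under the null, the first has second moment $O(n^{-1/2})$ by (B4). The second has mean $O(n^{-1/2})$ by (B2) and (B3), because the matrices $-E_{\theta_0}\nabla\psi_i$ are positive semi-definite with bounded average trace. Adjoining the $I_i$ does not change $\ell_n$, so both terms are $o_P(1)$ under $\uF_{\theta_n}$ as well.

The terms inserted are the same sums with $t_i$ in place of $Y_i'$. By (b), the first has mean $\epsilon b_n$ and variance $o(1)$, and the second has mean $o(1)$. This proves \eqref{EQ:clt} and \eqref{EQ:lln}.
\end{proof}

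\end{document}
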